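# Shortest Confidence Intervals for the Extreme Value Index When Every Record Is Perturbed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme value index (EVI) is learned from the largest observations, which are often the most sensitive ones. Tang, Wang and Li (2025) perturb the exceedances of a threshold. This protects how large an exceedance is, but not whether an individual is one. We ask what it costs to hide that as well, with nobody seeing a raw record. Over the second-order Pareto class with exponent $\beta$, we find the shortest equal-tailed confidence interval under $\varepsilon$-local differential privacy, with its exact constant, for every fixed $\varepsilon$ and for a wide range of vanishing and growing budgets. For fixed $\varepsilon$ its length has order $n^{-\beta/(2\beta+2)}$. The optimal procedure uses randomized response and two thresholds, and one-bit answers suffice if and only if $\varepsilon\le\log 2$. Protecting only the sizes of exceedances preserves the non-private rate $n^{-\beta/(2\beta+1)}$, whereas the Laplace perturbation applied to all records cannot beat $n^{-\beta/(2\beta+5)}$.

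## 1 Introduction

Extreme value theory draws conclusions about a tail from the few observations above a high threshold. For heavy tails its central parameter is the EVI $\gamma>0$, which governs extrapolation to high quantiles. When the records are incomes, insurance claims or medical costs, the informative observations belong to the individuals who most need protection.

Without privacy, the limits of inference on $\gamma$ are well understood. If the tail is Pareto up to a relative error of order $\bar F^{\beta}$, the optimal rate is $n^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984), and the estimator of Hill (1975) attains it. Drees (2001) obtained sharp minimax bounds. Carpentier and Kim (2015) showed that a ratio of two exceedance counts also attains the rate, and left aside the best choice of the two thresholds.

Tang, Wang and Li (2025) brought privacy into this problem. Building on Shen, Bi and Shen (2022), they transform each exceedance to the uniform scale, add Laplace noise and transform back. They show that the perturbed exceedances are differentially private when the tail parameter is known or comes from a separate, unprotected sample. Two things lie outside this guarantee. Their interval is built around the Hill estimator of the raw data. Also, only exceedances are perturbed, so the guarantee does not cover the fact of being an exceedance, which is often the sensitive fact. This raises our question: *how short can a confidence interval for $\gamma$ be if every record is perturbed and nothing else is observed?*

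The appropriate framework is local differential privacy (Warner, 1965; Duchi, Jordan and Wainwright, 2018). Rohde and Steinberger (2020) bound locally private risks, up to constants, by a total variation modulus of continuity, and our fixed-budget exponent agrees with their theory. Exact efficiency bounds are known for regular parametric models, as solutions of an optimization over mechanisms (Steinberger, 2024; Amorino and Gloter, 2025). Tan, Hefny and Vora (2026) estimate the power-law exponent of a graph under edge privacy and evaluate their methods empirically. We know of no minimax result for the EVI under local privacy.

We determine the exact asymptotic length of the shortest interval, and an explicit mechanism that attains it, among all sequentially interactive protocols. An explicit solution is possible because tail events are rare. Almost all reports come from the bulk, so the bulk determines the noise, and the choice among all mechanisms reduces to a problem on three points.

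Section 2 describes the procedure. Section 3 states its optimality and compares it with exceedance perturbation. Section 4 discusses computation. All proofs are in the Supplementary Material that follows.

## 2 Inference from Perturbed Records

Let $Y_1,\dots,Y_n$ be independent with distribution function $F$, and put $\bar F=1-F$. Fix $\beta,L>0$, $v_0\in(0,1)$ and a compact set $\Theta\subset(0,\infty)^2$ with nonempty interior.

**Condition 1.** For some $(\gamma,c)\in\Theta$, with $\tau(y)=cy^{-1/\gamma}$,
$$|\bar F(y)-\tau(y)|\le L\,\tau(y)^{1+\beta}\qquad\text{whenever }\tau(y)\le v_0 .$$

Write $\mathcal F$ for this class. The exponent $\beta$ corresponds to $-\rho$ in the usual second-order condition. For example, Fréchet laws satisfy the inequality with $\beta=1$ and $L=1/2$.

In a *protocol*, individual $i$ releases a report $Z_i$ drawn from a kernel $Q_i(\cdot\mid Y_i,Z_1,\dots,Z_{i-1})$ on a standard Borel space. The protocol is *$\varepsilon$-private* if $Q_i(B\mid y,\cdot)\le e^\varepsilon Q_i(B\mid y',\cdot)$ for all $i,B,y,y'$. The budget may depend on $n$. Throughout, $\alpha\in(0,1)$ is fixed, and
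$$\lambda=e^\varepsilon,\qquad \kappa=(\lambda-1)^2/\lambda,\qquad z=\Phi^{-1}(1-\alpha/2).$$
Randomized response on $d$ categories reports the true category with probability $\lambda/(\lambda+d-1)$, and each other category with probability $1/(\lambda+d-1)$.

Given thresholds $u_1>u_2$, let $X=1$ if $Y>u_1$, let $X=2$ if $u_2<Y\le u_1$, and let $X=0$ otherwise. Each individual receives one of three questions, with probabilities $\pi_1,\pi_2,\pi_3$, and answers it by randomized response:

1. Is $X=1$?
2. Is $X=2$?
3. What is $X$?

The report consists of the question and the answer. Let $q_x$ be its probability function given $X=x$, and let $s=(q_1/q_0-1,\ q_2/q_0-1)^\top$. Direct calculation gives $J:=\sum_\zeta q_0(\zeta)s(\zeta)s(\zeta)^\top=\sum_j\pi_jJ_j$, where
$$J_1=\kappa\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad J_2=\kappa\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad J_3=\frac{\kappa}{\lambda+2}\begin{pmatrix}\lambda+1&1\\1&\lambda+1\end{pmatrix}.$$
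With $p=(P(X=1),P(X=2))^\top$, the report has probability function $q_0(1+p^\top s)$. Hence $J^{-1}s(Z)$ is unbiased for $p$.

The thresholds will have tail probabilities close to $v$ and $Rv$, for some $R\ge2$. Define
$$t_\lambda=\min\Big\{1,\frac1{\sqrt{\lambda+2}-1}\Big\},\qquad t(R)=\max\Big\{t_\lambda,\frac{R+\lambda}{(\lambda+1)R-\lambda}\Big\},$$
$$K(t)=\kappa\max\Big\{1,\frac{\lambda(1+t^2)+(1-t)^2}{\lambda+2}\Big\},\qquad \sigma(R)=\frac{R-1+t(R)}{R\sqrt{K(t(R))}} .$$
The questions are allocated by
$$\pi=\begin{cases}(1-1/R,\ 1/R,\ 0),&\lambda\le2,\\[3pt] (1-\pi_3,\ 0,\ \pi_3),\quad \pi_3=\min\Big\{1,\dfrac{\sqrt{\lambda+2}}{R-1+t_\lambda}\Big\},&\lambda>2.\end{cases}\tag{1}$$
Balancing the worst-case bias against $z$ standard errors gives the tail probability and the half-length
$$v=\Big\{\frac{z\,\sigma(R)}{\beta L(1+R^\beta)\sqrt n}\Big\}^{1/(1+\beta)},\qquad \ell_n(R)=\frac{(1+\beta)L(1+R^\beta)\,v^\beta}{\log R}.\tag{2}$$

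It remains to choose $R$. Let $R_0$ and $R_1$ be the solutions of
$$\beta\log R_0=1+R_0^{-\beta},\qquad \beta\log R_1=(1+\beta)(1+R_1^{-\beta}).$$
Let $R_*$ be any root in $[\max(2,R_0),R_1]$ of
$$\phi(R)=1-t(R),\qquad\text{where}\quad \phi(R)=\frac{R(1-\omega R^\beta)}{1+\omega},\quad \omega=\frac{\beta\log R}{(1+\beta)(1+R^\beta)}.\tag{3}$$
Lemma 1 shows that a root exists, and that $R_*=R_1$ when $\varepsilon\le\log2$.

**Algorithm 1 (private confidence interval for the EVI).** The inputs are $\varepsilon,\beta,L,\alpha$ and $R$, with default $R=R_*$.

1. Put $m=n\min(\varepsilon,1)^2$ and $y_0=\exp\sqrt{\log m}$. Two groups of $\lceil n/\log m\rceil$ individuals answer "Is $Y>y_0$?" and "Is $Y>2y_0$?" by randomized response. Let $\tilde P$ and $\tilde P'$ be the debiased proportions.
2. With $v$ from (2), set $\tilde\gamma=\log2/\log(\tilde P/\tilde P')$, $u_1=y_0(\tilde P/v)^{\tilde\gamma}$ and $u_2=u_1R^{-\tilde\gamma}$.
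3. The remaining individuals answer the three questions, allocated by (1). Let $\hat p$ be the average of their values $J^{-1}s(Z_i)$.
4. Return
$$\hat\gamma=\frac{\log(u_1/u_2)}{\log(1+\hat p_2/\hat p_1)},\qquad I=\big[\hat\gamma e^{-\ell_n(R)},\ \hat\gamma e^{\ell_n(R)}\big].$$

If one of $\tilde P,\tilde P',\tilde\gamma,\hat p_1,\hat p_2$ is undefined or not positive, set $\hat\gamma=1$.

The procedure differs from that of Tang, Wang and Li (2025) in three ways. Every individual is protected, including those in the pilot stage. The estimator is the count ratio of Carpentier and Kim (2015) in place of the Hill estimator. Finally, the interval allows for the worst-case bias and does not assume that bias is negligible.

## 3 Theoretical Results

We first show that Algorithm 1 is valid and that no private interval is shorter. We then compare different levels of protection. The exact results hold for the following budgets, which include every fixed $\varepsilon>0$.

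**Condition 2.** $n\varepsilon^2\to\infty$ and $e^\varepsilon=o(n^{1/(2\beta+1)})$.

For an interval $I=[\underline\gamma,\overline\gamma]$, put
$$\mathrm{err}(I)=\sup_{F\in\mathcal F}\max\{P_F(\gamma<\underline\gamma),\ P_F(\gamma>\overline\gamma)\}.$$
This equal-tailed criterion follows Huber (1968). Let $\ell_n^*$ be the infimum of those $\ell$ for which some $\varepsilon$-private protocol and some estimator give $\mathrm{err}([\hat\gamma e^{-\ell},\hat\gamma e^{\ell}])\le\alpha/2$.

### 3.1 The Shortest Confidence Interval

**Theorem 1.** *Under Condition 2, for any sequence of ratios $R\in[2,R_1]$, Algorithm 1 is $\varepsilon$-private and $\limsup_n\mathrm{err}(I)\le\alpha/2$.*

The converse covers all protocols, and it allows intervals of random length.

**Theorem 2.** *Assume Condition 2. Let $I=[\underline\gamma,\overline\gamma]$ be computed from any $\varepsilon$-private protocol, with $\limsup_n\mathrm{err}(I)\le\alpha/2$. Then for every $\eta>0$,*
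$$\liminf_n\ \sup_{F\in\mathcal F}P_F\big\{\log(\overline\gamma/\underline\gamma)\ge2(1-\eta)\ell_n(R_*)\big\}>0 .$$

**Corollary 1.** *Under Condition 2, $\ell_n^*/\ell_n(R_*)\to1$. For fixed $\varepsilon$,*
$$\ell_n^*\sim(1+\beta)\,L^{\frac1{1+\beta}}\Big(\frac{z}{\beta\sqrt n}\Big)^{\frac\beta{1+\beta}}\min_{2\le R\le R_1}\frac{\{(1+R^\beta)\,\sigma(R)^\beta\}^{1/(1+\beta)}}{\log R}.$$
*For $\varepsilon\le\log2$, the half-length $\ell_n(R_*)$ equals*
$$\ell_n^{\rm bit}:=\beta LR_1^\beta\Big\{\frac{z}{\beta L(1+R_1^\beta)\sqrt{n\kappa}}\Big\}^{\beta/(1+\beta)}.$$

**Remark.** Nothing is gained asymptotically from further thresholds, further rounds of interaction, or the magnitudes of the excesses. Dropping the equal-tail requirement gains little. An interval with coverage $1-\alpha$ has $\mathrm{err}(I)\le\alpha$, so for $\alpha<1/2$ Theorem 2 applies with $\Phi^{-1}(1-\alpha)$ in place of $z$. For $\beta=1$ and $\alpha=0.05$, the bound falls by less than 9%.

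Call a protocol *one-bit* if each report consists of one bit and a label whose conditional law does not depend on $Y_i$. The label may name the question asked.

**Corollary 2.** *Under Condition 2, the shortest half-length among one-bit protocols is asymptotic to $\ell_n^{\rm bit}$. For fixed $\varepsilon$, one-bit protocols are asymptotically optimal if and only if $\varepsilon\le\log2$.*

A switch from two to three outputs at the same budget appears in the mean estimation mechanism of Zhao et al. (2021).

### 3.2 The Cost of Hiding the Exceedances

**Theorem 3.**

*(a) For every sequence of budgets with $n\varepsilon^2\to\infty$,*
$$\ell_n^*\asymp\max\big\{(n\kappa)^{-\beta/(2\beta+2)},\ n^{-\beta/(2\beta+1)}\big\}.$$

*(b) Fix $b>0$. Suppose that, after a $b$-private pilot stage, the analyst announces a threshold and individuals may disclose whether they exceed it. Only values above the threshold must remain $b$-private relative to one another. Then half-length $O(n^{-\beta/(2\beta+1)})$ is attainable with $\mathrm{err}(I)\le\alpha/2$.*

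*(c) Fix $b>0$, and let $G$ be the Pareto distribution function with parameter $(\gamma_0,c_0)$ in the interior of $\Theta$. Suppose every individual releases a function of $G(Y_i)+e_i$, where the $e_i$ are independent with density $(b/2)e^{-b|x|}$. Then every interval of fixed half-length $\ell$ with $\mathrm{err}(I)\le\alpha/2$ has $\ell\gtrsim n^{-\beta/(2\beta+5)}$.*

**Remark.** Part (b) corresponds to the protection considered by Tang, Wang and Li (2025). Together with (a), it shows that the whole loss in the exponent comes from hiding who exceeds the threshold. By (a), that loss disappears exactly when $\varepsilon\ge\log(n/k)-O(1)$, where $k=n^{2\beta/(2\beta+1)}$ is the usual number of exceedances. Part (c) shows that extending their Laplace perturbation to the whole sample is polynomially suboptimal, however small a fixed neighbourhood of $(\gamma_0,c_0)$ the set $\Theta$ is.

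## 4 Computational Issues

The design requires one scalar root, which can be found by bisection. It does not depend on $\gamma$, $c$ or $\Theta$.

For $\beta=1$ and $\varepsilon\le\log2$, the formulas give $R_*\approx9.19$ and $\ell_n^*\approx2.88\sqrt{Lz}\,(n\kappa)^{-1/4}$. For large $\varepsilon$, the ratio approaches $7.25$ and the constant approaches $2.71$. With $L=1/2$, $\alpha=0.05$ and $\varepsilon=\log2$, a half-length of $0.1$ corresponds to $n\approx1.3\times10^6$. These figures evaluate asymptotic formulas; we report no simulations.

The procedure needs $\beta$ and $L$, and it uses one round of interaction. We do not determine the best constant without interaction. When $e^\varepsilon\gtrsim n^{1/(2\beta+1)}$, we determine only the order of $\ell_n^*$.

## Supplementary Material

Matching a bias-aware interval with a least favourable pair follows Donoho (1994) and Drees (2001). The use of a pilot stage follows Steinberger (2024). The reduction to two-valued vectors in Lemma 2 is the extremal argument of Kairouz, Oh and Viswanath (2016). Below, $C$ denotes constants that do not depend on $n$, and $\mu=\sqrt{\lambda+2}$.

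### S1 Properties of the design

**Lemma 1.**

*(a) Equation (3) has a root in $[\max(2,R_0),R_1]$. If $\lambda\le2$, the root is $R_1$.*

*(b) Let $R\in[2,R_1]$ and $a=(R-1,-1)^\top$. Then $a^\top J^{-1}a=R^2\sigma(R)^2$ and $\kappa I/R_1\preceq J\preceq\kappa I$.*

*(c) Uniformly in $R\in[2,R_1]$, we have $v\asymp(n\kappa)^{-1/(2+2\beta)}$ and $\ell_n(R)\asymp v^\beta$. Under Condition 2, $\lambda v\to0$.*

*Proof.* (a) The function $\omega R^\beta=\beta\log R/\{(1+\beta)(1+R^{-\beta})\}$ is increasing. It equals $1/(1+\beta)$ at $R_0$, and it equals $1$ at $R_1>e$. Hence $\phi>0$ on $(1,R_1)$, $\phi(R_1)=0$, and $\phi(R_0)=R_0/(1+\log R_0)>1$.

Also $t(2)=1$, and $0<t(R)\le1$ for $R\ge2$. So $\phi-(1-t)$ is positive at $\max(2,R_0)$ and nonpositive at $R_1$, and a root exists. If $\lambda\le2$, then $t\equiv1$ and the root is $R_1$.

(b) Put $t=t(R)$ and $x=(1,-t)^\top$. We show that $Jx$ is parallel to $a$ and that $x^\top Jx=K(t)$. Since $a^\top x=R-1+t$, this gives $a^\top J^{-1}a=(R-1+t)^2/K(t)$, as claimed.

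If $\lambda\le2$, then $t=1$, $Jx=\kappa a/R$ and $x^\top Jx=\kappa=K(1)$.

Now let $\lambda>2$. Then $t_\lambda$ is the positive root of $(\lambda+1)t^2-2t-1=0$. Therefore $K(t)=x^\top J_3x$ for $t\ge t_\lambda$, and $K(t_\lambda)=\kappa$. We also have $\lambda t_\lambda=\mu+1-t_\lambda$. There are two cases.

- If $R\le\lambda t_\lambda$, then $\pi_3=1$ and $t=(R+\lambda)/\{(\lambda+1)R-\lambda\}$. Substitution gives $J_3x=\kappa\lambda a/\{(\lambda+1)R-\lambda\}$.
- If $R>\lambda t_\lambda$, then $t=t_\lambda$ and $\pi_3=\mu/(R-1+t)$. Here $J_3x=\kappa(1-t/\mu,\,-1/\mu)^\top$. Hence $Jx=\kappa(1-\pi_3t/\mu,\,-\pi_3/\mu)^\top=\kappa a/(R-1+t)$, and $x^\top Jx=\kappa$.

Each $J_j\preceq\kappa I$, which gives the upper bound on $J$. The lower bound is immediate for $\lambda\le2$. For $\lambda>2$ it follows from $\pi_3\ge2/R_1$ and $J_3\succeq\kappa I/2$.

(c) Since $\kappa\le K\le2\kappa$, we have $\sigma\asymp\kappa^{-1/2}$, and the two orders follow from (2). If $\lambda\le2$, then $\lambda v\to0$ because $n\kappa\to\infty$. If $\lambda>2$, then $(\lambda v)^{2+2\beta}\asymp\lambda^{1+2\beta}/n\to0$. ∎

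### S2 Proof of Theorem 1

Each individual answers one question by randomized response, so the protocol is $\varepsilon$-private. To bound the supremum over $\mathcal F$, it suffices to work along an arbitrary sequence $F=F_n\in\mathcal F$.

*Pilot stage.* The estimates $\tilde P$ and $\tilde P'$ are unbiased, with variances at most $C\log m/m$. By compactness of $\Theta$, both $-\log\tau(y_0)$ and $-\log\tau(2y_0)$ have order $\sqrt{\log m}$. Condition 1 then shows that the ratios
$$\tilde P/\tau(y_0),\qquad \tilde P'/\tau(2y_0),\qquad \tilde\gamma/\gamma$$
are all $1+O_P(e^{-c'\sqrt{\log m}})$, for some $c'>0$. Since $n\kappa\le Cm^2$, we have $\log(1/v)=O(\log m)$. Hence
$$\frac{\tau(u_1)}{v}=\frac{\tau(y_0)}{\tilde P}\Big(\frac{v}{\tilde P}\Big)^{\tilde\gamma/\gamma-1}\xrightarrow{P}1,\qquad \frac{\tau(u_2)}{Rv}\xrightarrow{P}1 .$$
We condition on the pilot stage, on events of probability tending to one on which these convergences and $\tilde\gamma/\gamma\to1$ hold uniformly. There remain $n(1-o(1))$ individuals.

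*Bias.* Condition 1 gives $p_1\sim v$, $p_1+p_2\sim Rv$, and
$$\log(1+p_2/p_1)=\gamma^{-1}\log(u_1/u_2)-B,\qquad |B|\le(1+o(1))\,L(1+R^\beta)v^\beta .$$

*Noise.* The entries of $s$ are at most $\lambda-1$ in absolute value. By Lemma 1(c), $\sup|p^\top s|\to0$ and $p^\top Jp\to0$. Since the report has probability function $q_0(1+p^\top s)$, the covariance of $J^{-1/2}s(Z)$ tends to the identity.

Moreover, $|J^{-1/2}s|\le C\sqrt\lambda=o(\sqrt n)$. Lindeberg's theorem therefore gives $\sqrt n\,J^{1/2}(\hat p-p)\Rightarrow N(0,I)$. In particular, $\hat p-p=O_P(v^{1+\beta})$.

*Conclusion.* Taylor expansion gives
$$\log(1+\hat p_2/\hat p_1)=\log(1+p_2/p_1)-\frac{a^\top(\hat p-p)}{Rv}+o_P(v^\beta).$$
We have $\gamma^{-1}\log(u_1/u_2)\sim\log R$. With Lemma 1(b), it follows that
$$\log R\cdot\log(\hat\gamma/\gamma)=B+\frac{\sigma(R)}{v\sqrt n}N_n+o_P(v^\beta),\qquad N_n\Rightarrow N(0,1).$$
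By (2),
$$\ell_n(R)\log R=L(1+R^\beta)v^\beta+\frac{z\,\sigma(R)}{v\sqrt n},$$
and both terms have order $v^\beta$. So for every $\eta\ge0$, the interval with half-length $(1+\eta)\ell_n(R)$ satisfies
$$\limsup_n\mathrm{err}\le\Phi(-(1+\eta)z).\tag{4}$$
The case $\eta=0$ is the theorem. ∎

### S3 Two bounds on private information

**Lemma 2.** *Let $q_0,q_1,q_2$ be probability densities whose pairwise ratios are at most $\lambda$.*

*(a) For $t\in[t_\lambda,1]$, $\displaystyle\int\frac{\{(q_1-q_0)-t(q_2-q_0)\}^2}{q_0}\le K(t)$.*

*(b) If they are densities of a one-bit report, then $\displaystyle\int\frac{(q_1-q_2)^2}{q_0}\le\kappa$.*

*Proof.* (a) Put $T=K(t)/(\lambda-1)^2$, so that $T\ge1/\lambda$. Let $f(q)$ be the integrand divided by $(\lambda-1)^2$. It suffices to find a linear form $\Lambda$ with $\Lambda(1,1,1)=T$ and $f\le\Lambda$ on all admissible vectors, and then to integrate.

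The function $f$ is convex and positively homogeneous, and every admissible vector is a multiple of a point of $[1,\lambda]^3$. So we need only check the vertices $q^{\mathcal S}$, which equal $\lambda$ on $\mathcal S\subset\{0,1,2\}$ and $1$ elsewhere. The function $f$ vanishes at the two constant vertices. Its other values are:

| $\mathcal S$ | $\{1\}$ | $\{2\}$ | $\{0\}$ | $\{0,2\}$ | $\{0,1\}$ | $\{1,2\}$ |
|---|---|---|---|---|---|---|
| $f(q^{\mathcal S})$ | $1$ | $t^2$ | $(1-t)^2/\lambda$ | $1/\lambda$ | $t^2/\lambda$ | $(1-t)^2$ |

Define $\Lambda$ by its values at the three singletons:
$$\Lambda_1=1,\qquad \Lambda_2=t^2,\qquad \Lambda_0=(\lambda+2)T-1-t^2 .$$
These three vertices sum to $(\lambda+2)(1,1,1)$, so $\Lambda(1,1,1)=T$. The definition of $K$ gives $\Lambda_0\ge(1-t)^2/\lambda$, with equality if $\lambda>2$. This settles the singletons.

At the complement of $\{j\}$, the form equals $(\lambda+1)T-\Lambda_j\ge1+1/\lambda-\Lambda_j$. This is at least the tabulated value for $j=1,2$, and also for $j=0$ if $\lambda>2$. If $\lambda\le2$, then $t=1$ and $T=1/\lambda$, so at $\{1,2\}$ we have $\Lambda=2-T>0=f$.

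(b) Condition on the label. Let $r_j$ be the probability of the bit $1$ under $q_j$, and let $\underline r$ and $\overline r$ be the smallest and largest of these. The ratio bounds give
$$\overline r-\underline r\le(\lambda-1)\underline r,\qquad \overline r-\underline r\le(1-1/\lambda)(1-\underline r).$$
So $(\overline r-\underline r)^2\le\kappa\,\underline r(1-\underline r)$, and by symmetry $(\overline r-\underline r)^2\le\kappa\,\overline r(1-\overline r)$. By concavity of $r(1-r)$, it follows that $(r_1-r_2)^2\le\kappa\,r_0(1-r_0)$. Now average over the label. ∎

**Lemma 3.** *For each $n$, let $\xi_1,\dots,\xi_n$ be martingale differences, bounded by constants tending to zero, whose conditional variances sum to at most $S^2$. Then*
$$\liminf_nE\min\Big\{\prod_i(1+\xi_i/2),\ \prod_i(1-\xi_i/2)\Big\}\ge2\Phi(-S/2).$$

*Proof.* Append $n$ terms with independent fair signs and a common magnitude, chosen so that the conditional variances sum to exactly $S^2$. By conditional Jensen's inequality, this can only decrease the expectation.

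The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now gives $\sum\xi_i\Rightarrow SN$, with $N$ standard normal. Also $\sum\xi_i^2\to S^2$ in $L^2$, because the terms are uniformly small. The minimum therefore converges in law to $\exp(-S|N|/2-S^2/8)$, which has mean $2\Phi(-S/2)$. Fatou's lemma completes the proof. ∎

### S4 Proof of Theorem 2

*Step 1: a family of pairs.* Fix $(\gamma_0,c_0)$ in the interior of $\Theta$. We describe laws of $Y$ through $V=c_0Y^{-1/\gamma_0}$. Given $v_*\to0$ and $\delta\asymp v_*^\beta$, put
$$\tau_\pm(w)=w(v_*/w)^{\pm\delta/2},\qquad M=\frac{\tau_++\tau_-}2,\qquad \Delta=\tau_+-\tau_-,\qquad g(w)=\delta w\log(v_*/w).$$
At $w=c_0y^{-1/\gamma_0}$, the functions $\tau_\pm$ are Pareto tails with parameters
$$\gamma_\pm=\frac{\gamma_0}{1\mp\delta/2},\qquad c_\pm=c_0(v_*/c_0)^{\pm\delta/2}.$$
These lie in $\Theta$ for large $n$, and $\log(\gamma_+/\gamma_-)>\delta$.

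The function $\Delta(w)=2w\sinh\{(\delta/2)\log(v_*/w)\}$ is concave and vanishes at $0$ and $v_*$. On $(0,v_*]$ it satisfies $g\le\Delta\le C\delta\sqrt{wv_*}$. For any fixed $c_1>0$, uniformly on $[c_1v_*,1]$, we have $\delta|\log(v_*/w)|\to0$ and $|g(w)|\le Cw^{1+\beta}$. On this range, therefore,
$$\tau_\pm(w)\sim w,\qquad \Delta(w)=g(w)+o(w^{1+\beta}).\tag{5}$$

Define $w^\dagger$ by $M(w^\dagger)=1$. Then $w^\dagger\le1$ and $w^\dagger\to1$. Suppose that $D$ is continuous on $[0,w^\dagger]$, vanishes at both ends, and makes both functions $M\pm D/2$ increasing. Let $F_\pm$ be the law of $Y$ when $V$ has distribution function $M\pm D/2$.

The tail of $F_\pm$ differs from $\tau_\pm$ by $\pm(D-\Delta)/2$. So by (5), $F_\pm\in\mathcal F$ for large $n$, with index $\gamma_\pm$, provided that for some fixed $c_1>0$ and $L'<L$,
$$D=\Delta\ \text{ on }(0,c_1v_*],\qquad |D-\Delta|\le(2L'+o(1))\,w^{1+\beta}\ \text{ uniformly elsewhere}.\tag{6}$$

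*Step 2: the least favourable pair.* Fix $L'\in(0,L)$ and $z'\in(0,z)$, and put $R=R_*$ and $t=t(R_*)$. Let $v$ and $\delta/2$ be the two quantities in (2), computed with $(L',z')$ in place of $(L,z)$. Taking $(L',z')$ close to $(L,z)$ ensures that $\delta\ge2(1-\eta)\ell_n(R_*)$.

Note that $2L'\beta v^\beta=\delta\omega$. Define
$$v_*=v\exp\Big(1+\frac{\log R}{1+R^\beta}\Big),\qquad D_1=\delta v(1+\omega),\qquad D_2=\delta Rv(1-\omega R^\beta).$$
Equation (3) says that $D_2=(1-t)D_1$. Using (2), we get
$$(R-1+t)D_1=RD_1-D_2=2L'\beta R(1+R^\beta)v^{1+\beta}=\frac{2Rz'\sigma(R)}{\sqrt n}.$$
By the definition of $\sigma$, this means
$$nK(t)D_1^2=4z'^2.\tag{7}$$

Let $g_\pm(w)=g(w)\pm2L'w^{1+\beta}$. Substitution gives
$$g_-(v)=D_1,\quad g_-'(v)=0,\qquad g_+(Rv)=D_2,\quad g_+'(Rv)=0.$$
We claim that
$$g_-\le D_1\ \text{ on }(0,\infty),\qquad g_+\ge D_2\ \text{ on }[v,\infty).\tag{8}$$
The first inequality holds because $g_-$ is concave.

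For the second, $wg_+''(w)=-\delta+2L'\beta(1+\beta)w^\beta$ is increasing. At $Rv$ it equals $\delta\{(1+\beta)\omega R^\beta-1\}$, which is nonnegative because $R\ge R_0$. So $g_+$ is concave up to some $w_c\le Rv$ and convex afterwards. On $[w_c,\infty)$ its minimum is $D_2$. On $[v,w_c]$, if that interval is nonempty, the minimum is at an endpoint, and $g_+(v)>D_1\ge D_2$. This proves (8).

Now censor $\Delta$ at the levels $D_1$ and $D_2$:
$$D(w)=\begin{cases}\min(\Delta(w),D_1),&0\le w\le v,\\ \operatorname{median}(D_2,\Delta(w),D_1),&v\le w\le v_*,\\ D_2\,\{1-M(w)\}/(1-v_*),&v_*\le w\le w^\dagger.\end{cases}$$
We have $\Delta(v)\ge g(v)>D_1$, $\Delta(v_*)=0\le D_2$ and $M(v_*)=v_*$. Since $\Delta$ is concave, $D$ is continuous, rises from $0$ to $D_1$ on $[0,v]$, and falls to $D_2$ on $[v,v_*]$.

On $(0,v_*)$ we have $D'\in\{0,\Delta'\}$ almost everywhere, so $(M\pm D/2)'\in\{M',\tau_\pm'\}$ is positive. Beyond $v_*$ this derivative is a positive multiple of $M'$. So $M\pm D/2$ are distribution functions.

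To verify (6), note that $\Delta\le C\delta\sqrt{wv_*}$ and $D_1\ge\delta v$. Hence $D=\Delta$ on $(0,c_1v_*]$ for a small constant $c_1$. Elsewhere there are two possibilities.

- Where $\Delta>D$, we have $D=D_1$.
- Where $\Delta<D$, we have $w\ge v$ and $D\le D_2$.

In both cases (5) and (8) give the bound in (6). Thus $F_\pm\in\mathcal F$.

*Step 3: information per report.* Let $F_0=(F_++F_-)/2$, viewed as a measure. Let $\nu_1,\nu_2,\nu_0$ be the probability measures obtained by normalizing $dD$ on $[0,v]$, $-dD$ on $[v,v_*]$ and $dM$ on $[v_*,w^\dagger]$, respectively. Then
$$F_+-F_-=D_1\{(\nu_1-\nu_0)-t(\nu_2-\nu_0)\},\qquad F_0\ge(1-v_*)\nu_0 .$$

Condition on the first $i-1$ reports, and let $\xi_i$ be the density of $Q_i(F_+-F_-)$ with respect to $Q_iF_0$, evaluated at $Z_i$. Under $F_0$ the $\xi_i$ are martingale differences. Under $F_\pm$ the sequence of reports has density $\prod_i(1\pm\xi_i/2)$ relative to its law under $F_0$.

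By privacy, the densities of the three measures $Q_i\nu_j$ have pairwise ratios at most $\lambda$. Lemma 2(a) and (7) give
$$E(\xi_i^2\mid Z_1,\dots,Z_{i-1})\le\frac{D_1^2K(t)}{1-v_*}=\frac{4z'^2}{n(1-v_*)},\qquad |\xi_i|\le\frac{2(\lambda-1)D_1}{1-v_*}\le C\sqrt{\lambda/n}\to0 .$$
Fix $z''\in(z',z)$ and apply Lemma 3 with $S=2z''$. The two error probabilities of any test between $F_+$ and $F_-$ then sum to at least $2\Phi(-z'')-o(1)$.

*Step 4: from tests to intervals.* Consider the test that chooses $F_+$ when $\overline\gamma\ge\gamma_+$. Its error under $F_+$ is at most $\alpha/2+o(1)$. An error under $F_-$ requires either $\underline\gamma>\gamma_-$ or $\log(\overline\gamma/\underline\gamma)\ge\delta$. Hence
$$\liminf_nP_{F_-}\{\log(\overline\gamma/\underline\gamma)\ge\delta\}\ge2\Phi(-z'')-\alpha>0 .\qquad∎$$

### S5 Proofs of the corollaries

*Corollary 1.* Inequality (4) with $\eta>0$ gives $\limsup\ell_n^*/\ell_n(R)\le1$ for any sequence $R\in[2,R_1]$. Theorem 2, applied along subsequences, gives $\liminf\ell_n^*/\ell_n(R_*)\ge1$.

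For fixed $\varepsilon$, the ratio $\ell_n(R)/\ell_n(R_*)$ does not depend on $n$. So $R_*$ minimizes $\ell_n(R)$ over $[2,R_1]$, which gives the displayed constant. For $\lambda\le2$, substitute $\sigma=\kappa^{-1/2}$ and the equation defining $R_1$ into (2). ∎

*Corollary 2.* For any $\lambda$, take $R=R_1$ and $\pi=(1-1/R,1/R,0)$. Lemma 1(b) then holds with $\sigma=\kappa^{-1/2}$, and S2 shows that this one-bit protocol attains $\ell_n^{\rm bit}$.

For the converse, repeat S4 with $R=R_1$, $t=1$, $K=\kappa$ and $\sigma=\kappa^{-1/2}$. The identity $D_2=(1-t)D_1$ holds because $\phi(R_1)=0$. In Step 3, use Lemma 2(b) in place of Lemma 2(a).

Finally, if $\lambda>2$, then $t(R_1)<1$ and $K\ge\kappa$, so $\sigma(R_1)<\kappa^{-1/2}$. Thus $\ell_n(R_1)/\ell_n^{\rm bit}$ is a constant below one. ∎

### S6 Proof of Theorem 3

*A second pair.* In Step 1 of S4, take $\delta=c_2v_*^\beta$ and
$$D(w)=\begin{cases}\Delta(w),&w\le v_*,\\ -A\sin\{\pi(w/v_*-1)\},&v_*\le w\le2v_*,\\ 0,&w\ge2v_*.\end{cases}$$
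Choose $A$ so that $\int D(w)\,dw=0$. Then $A=O(\delta v_*)$.

On $[v_*,2v_*]$ we have $|D'|=O(\delta)$ and $M'\to1$, so $M\pm D/2$ are increasing. For $w\ge v_*$ we have $|D-\Delta|\le Cc_2w^{1+\beta}$, with $C$ not depending on $c_2$. Hence (6) holds for a small constant $c_2$, and $F_\pm\in\mathcal F$.

Suppose that independent observations have densities $f\pm h/2$ under $F_\pm$. By the Hellinger bound, the total variation distance between the two samples is at most $(n\int h^2/f)^{1/2}$. If this is below $1-\alpha$, the test in Step 4 of S4 shows that no interval of half-length less than $\delta/2$ has $\mathrm{err}\le\alpha/2$.

*(a)* On $(0,v_*)$,
$$|\Delta'/M'|=2\big|\tanh\{\tfrac12\log(\tau_+'/\tau_-')\}\big|\le C\delta\{1+\log(v_*/w)\}.$$
For the raw data, it follows that $\int h^2/f=\int (D')^2/M'\le C\delta^2v_*$. Taking $v_*$ to be a small multiple of $n^{-1/(2\beta+1)}$ gives $\ell_n^*\gtrsim n^{-\beta/(2\beta+1)}$ for all budgets. This recovers the bound of Hall and Welsh (1984) in our class.

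By passing to subsequences, we may assume either that Condition 2 holds or that $\lambda\ge\eta n^{1/(2\beta+1)}$ for some $\eta>0$. In the first case, the first term in the maximum dominates, and Corollary 1 and Lemma 1(c) give the claim.

In the second case, the maximum has order $n^{-\beta/(2\beta+1)}$, and only the upper bound remains. For every sufficiently small $\eta'>0$, the inequality $\ell_n^*\le2\ell_n(R_*)$ holds at $\lambda=\eta'n^{1/(2\beta+1)}$ for all large $n$. Otherwise, a diagonal sequence would satisfy Condition 2 and contradict Corollary 1. At that budget $\ell_n(R_*)\asymp n^{-\beta/(2\beta+1)}$. Take $\eta'\le\eta$ and use that $\ell_n^*$ is nonincreasing in $\varepsilon$.

*(b)* Run Steps 1 and 2 of Algorithm 1 with $\varepsilon=b$, $v=n^{-1/(2\beta+1)}$ and $R=2$. The analysis of the pilot stage in S2 is unchanged. The remaining individuals disclose whether $Y>u_2$, and those above $u_2$ answer "Is $Y>u_1$?" by randomized response.

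The number of answers is $2nv(1+o_P(1))$. Their debiased proportion $\hat r$ estimates $\bar F(u_1)/\bar F(u_2)$, which tends to $1/2$, with error $O_P((nv)^{-1/2})=O_P(v^\beta)$. The bias $B$ of S2 is $O(v^\beta)$. So $\log(u_1/u_2)/\log(1/\hat r)$ has relative error $O_P(v^\beta)$, uniformly over $\mathcal F$. A large multiple of $v^\beta$ is therefore a valid half-length.

*(c)* Under $F_\pm$ we have $G(Y)=1-V$. By symmetry of the noise, we may suppose that $V+e$ is observed. Let $\psi$ be the Laplace density, and put $U(w)=\int_0^wD$. Then $U$ is supported on $[0,2v_*]$ and $|U|\le C\delta v_*^2$.

In the sense of distributions, $\psi''=b^2\psi-b^2\delta_0$, where $\delta_0$ is the unit mass at zero. So the difference of the two observed densities is
$$h=\psi*U''=b^2(\psi*U-U).$$
Their average satisfies $f\ge e^{-b}\psi$, and $|\psi*U|\le C\delta v_*^3\,\psi$. Therefore
$$\int h^2/f\le C(\delta^2v_*^6+\delta^2v_*^5)\le Cv_*^{2\beta+5}.$$
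Taking $v_*$ to be a small multiple of $n^{-1/(2\beta+5)}$ completes the proof. ∎
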